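# The Rewards of Rejection in Classification with Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A party that has to offer algorithmic recourse can choose its classifier with the users' response in mind. The usual prescription is to shift the decision boundary, which affects only borderline users. We ask whether it also pays to reject clearly qualified users, just to send them through recourse. The answer depends on the norm that measures the cost of changing features. We show that cheapest counterfactuals have zero net displacement over every bounded rejected region if and only if this norm comes from an inner product. For $\ell_p$ costs with $p\neq2$, standard response models and smoothly varying class probabilities, it follows that every risk-minimizing classifier initially rejects almost everyone. With a small common effort budget $\sigma$, this lowers the risk by order $\sigma$, compared to order $\sigma^2$ for a shifted boundary. For $\ell_1$ cost we determine the constant up to a factor of two in every dimension. For Euclidean cost and random budgets that can be arbitrarily close to zero, shifting is asymptotically optimal among all classifiers, and we obtain a sharp threshold. If users truly improve and budgets are small, recourse can be made beneficial when the standard deviation of the budgets is below their mean, and it is harmful for every classifier when it is above.

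## 1 Introduction

When an automated system turns down a loan application, algorithmic recourse tells the applicant what to change in order to be approved. The advice is commonly a counterfactual explanation: the closest accepted feature vector, often in a weighted $\ell_1$ distance (Wachter et al., 2017).

Fokkema, Garreau and van Erven (2024) studied what such advice does to the classification risk. They showed that it raises the risk of the Bayes classifier, even for *compliant* users, whose class probabilities truly follow their new features. They then let the deploying party strategize. Suppose that users respond deterministically and that the model class contains a classifier which exactly compensates for recourse, such as a shifted hyperplane. Then the risk for compliant users can drop below the Bayes risk. Their Theorem 5 is an upper bound obtained from this one strategy, and it leaves open what an optimal strategy looks like.

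There is a second thing a bank could try. It could reject an applicant who would repay with probability $0.8$, knowing that she will follow the advice and return at $0.81$. The obstacle is that the bank has to recommend the *cheapest* change. If it cuts a hole in its acceptance region, users leave the hole on all sides, and those who get worse may cancel those who get better.

For Euclidean cost their displacements do cancel, whatever the shape of the hole. But consider two features and $\ell_1$ cost, and reject a long thin wedge that runs along the diagonal and narrows towards the upper right. Users below its axis leave most cheaply by raising the first feature, and users above it by raising the second. Away from the two ends of the wedge, nobody lowers anything.

**Main Contributions.** We minimize the risk with recourse over all classifiers, in the framework recalled in Section 2. Section 3 computes how much net movement a hole can produce per unit of effort, and shows that it is zero exactly for inner product norms. Section 4 proves that optimal classifiers exist and that, for $\ell_p$ costs with $p\ne2$, they reject almost all users at every budget. Section 5 determines how much is gained when budgets are small. Section 6 treats Euclidean cost and finds the threshold between benefit and harm. For compliant users and the two distance-dependent response models of Fokkema et al., the optimal reduction of the Bayes risk as $\sigma\to0$ is as follows. Here $I$ is the boundary integral (4), assumed positive.

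| Probability of following advice of cost $c$ | Euclidean cost | $\ell_p$ cost, $p\neq2$ |
|---|---|---|
| $\mathbb 1\{c\le\sigma\}$ | $\Theta(\sigma^2)$ | $\Theta(\sigma)$ |
| $e^{-c^2/(2\sigma^2)}$ | $(\frac\pi2-1)I\sigma^2+o(\sigma^2)$ | $\Theta(\sigma^2\ln\frac1\sigma)$ |

**Beneficial for Whom?** The compliant strategic case is the one in which the theory of Fokkema et al. favors recourse. Our results show that, for $\ell_1$ cost, nearly all of the attainable benefit comes from demanding effort of users who were well above the bar to begin with.

### 1.1 Further Related Work

**Strategic Classification.** Shifted boundaries go back to Hardt et al. (2016), and Milli et al. (2019) study the burden they create. Trachtenberg and Rosenfeld (2025) analyze non-linear classifiers with immutable labels, and observe that small rejected regions have no effect on the final decisions. These are the regions we use, because they do affect the labels of compliant users. Small-budget analysis near the Bayes boundary has also been developed for adversarial classification (García Trillos and Murray, 2022; Morris et al., 2026), where labels are again fixed.

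**Classification with Improvement.** The closest recent work is by Shrivastava et al. (2026). They study the compliant risk under a one-sided $\ell_1$ cost, compare shifted classifiers and prove learning guarantees, all within linear classifiers. Ahmadi et al. (2022a) allow non-linear rules, but their labels are deterministic, so qualified users have nothing left to improve. Ahmadi et al. (2022b) place target levels on a line to induce improvement throughout a population. Their agents only move upward, so the cancellation problem does not arise. Penn (2025) and Penn and Patty (2026) find optimal rules that reject high signals in models with finitely many behaviors. König et al. (2025) ask whether recourse remains valid after retraining. To our knowledge, the role of inner products in this problem has not been identified before.

**Techniques.** Integrating an envelope identity by parts is a standard device in multidimensional screening (Rochet and Choné, 1998). That a linear duality map characterizes inner products is classical (Amir, 1986).

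## 2 Framework and Main Definitions

### 2.1 General Framework

Without recourse, $(X_0,Y)\in\mathbb R^d\times\{-1,+1\}$ has distribution $P$. Let $g$ be the density of $X_0$, and write
$$\eta(x)=P(Y=+1\mid X_0=x),\qquad m=2\eta-1 .$$
We use the $0/1$ loss. The Bayes classifier $f_P^*$ accepts the set $\{m\ge0\}$ and has risk $R^*$. Its decision boundary is $\Gamma=\{m=0\}$.

A classifier $f$ is given by a closed acceptance set $A=\{f=+1\}$. Moving from $x$ to $z$ costs $\|z-x\|$, for a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We reserve $|\cdot|$ for the Euclidean norm. The counterfactual $\varphi(x)$ is a measurably chosen nearest point of $A$, and
$$v(x)=\varphi(x)-x,\qquad u(x)=\|v(x)\|$$
are its displacement and cost. Ties are broken in favor of larger $\eta$. This convention matters only for the existence of optimal classifiers.

### 2.2 Specializing the Framework

**Response of the Users.** Each user has a budget $\sigma T$, where $T\geq0$ is independent of $X_0$ and $\mathbb E T^3<\infty$. Users move to $\varphi(X_0)$ if they can afford it. A user at $x$ therefore ends up accepted with probability
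$$r(x)=\rho(u(x)/\sigma),\qquad \rho(t)=\Pr(T\ge t).$$
If $A$ is empty, then $r=0$. Fokkema et al. consider the *threshold rule* $T=1$, where $\sigma$ is their $D$, and the *Gaussian rule* $\rho(t)=e^{-t^2/2}$.

**Labels.** With probability $\alpha\in(0,1]$, independently of the rest, a user is compliant and receives a label according to their new features. Otherwise the user is defiant, and the original features determine the label. We write $R_{Q_f}(f)$ for the resulting risk, and define the *benefit* and the *optimal benefit* by
$$G(f)=R^*-R_{Q_f}(f),\qquad G^*(\sigma)=\sup_f G(f).$$
A user at $x$ is misclassified with probability $\eta-rm-\alpha r(\eta\circ\varphi-\eta)$, while the Bayes error at $x$ is $\eta-m_+$. Here $m_\pm$ are the positive and negative parts of $m$. Hence
$$G(f)=\alpha\int g\,r\,(\eta\circ\varphi-\eta)-L(f),\qquad L(f)=\int g\,\big[m_+(1-r)+m_-r\big].\tag{1}$$
The first term is the true improvement of the users. The second is the price of final decisions that differ from those of $f_P^*$.

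**Regularity.** Let $\psi(x)=(1+|x|)^{-d-1}$. We assume throughout:

- **(A)** $\eta$ has bounded continuous derivatives up to order three, and $g$ is $C^1$ with $g+|\nabla g|\le C\psi$ for some constant $C$.
- **(B)** $\Gamma$ is non-empty, and there is $\epsilon_0>0$ such that $|\nabla\eta|\ge\epsilon_0$ wherever $|m|\le\epsilon_0$.

## 3 Net Movement from a Rejected Region

We first isolate the geometric question. Call $(\xi,q)$ a *dual pair* if $\|\xi\|=\|q\|_*=\langle q,\xi\rangle=1$. This means that $\xi$ is a cheapest direction for crossing a hyperplane with normal $q$.

**Definition 1.** The *drift* of the norm in direction $w\in\mathbb R^d$ is
$$\beta(w)=\min_{z\in\mathbb R^d}N(w,z),\qquad N(w,z)=\max_{\text{dual pairs }(\xi,q)}\big[\langle w,\xi\rangle-\langle q,z\rangle\big].$$

Dual pairs are closed under negation, so $N$ is a seminorm. Since $N(0,z)=\|z\|$, the minimum is attained, and $\beta$ is a seminorm with $\beta(w)\le\|w\|_*$.

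**Theorem 1 (Drift).**

*(a) For every $w$,*
$$\beta(w)=\sup_U\frac{\int_U\langle w,v\rangle}{\int_U\|v\|},$$
*where $U$ ranges over non-empty bounded open sets and $v$ is the displacement to a nearest point outside $U$, with any measurable tie-breaking.*

*(b) $\beta$ vanishes identically if and only if the norm comes from an inner product.*

*(c) Let $d\ge2$. For the $\ell_p$ norm with $p\in[1,\infty]\setminus\{2\}$, we have $\beta(w)>0$ for all $w\ne0$. For the $\ell_1$ norm, $\beta(w)$ is the average of the two largest values $|w_i|$.*

Thus $\beta(\nabla\eta(x))$ is the best improvement per unit of effort that a small hole near $x$ can extract. A party that could dictate the direction of movement would obtain $\|\nabla\eta(x)\|_*$. Having to recommend cheapest changes removes all of this for Euclidean cost, but at most half of it for $\ell_1$ cost. The proof is in Appendix B.

## 4 Optimal Classifiers Reject Almost Everyone

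Our first result about the risk holds at every budget and for every positive share of compliant users.

**Theorem 2 (Rejection by Optimal Classifiers).** *Suppose that $\Pr(T<t)=o(t)$ as $t\downarrow0$, as is the case for the threshold rule and the Gaussian rule. Then, for every $\sigma>0$:*

*(a) Some classifier minimizes $R_{Q_f}(f)$.*

*(b) Every minimizer satisfies $P\big(f(X_0)=+1,\ \beta(\nabla\eta(X_0))>0\big)=0$.*

*In particular, if $d\ge2$, the cost is $\ell_p$ with $p\ne2$, and $\nabla\eta(X_0)\ne0$ almost surely, then every minimizer has $P(f(X_0)=-1)=1$.*

In the last case, recourse is almost surely the only route to acceptance, and the compensating classifier is never optimal. The proof, in Appendix C, cuts a small simplex out of the acceptance set. On its own this produces only a tiny gain, so we next determine the total.

## 5 Optimal Benefit for General Norms

Asking a qualified user for effort $\sigma t$ resembles posting a price. With probability $\rho(t)$ the user pays, and the deploying party collects an improvement $\alpha\sigma t\beta(\nabla\eta)$. Otherwise the user stays rejected, at a loss of $m$. This suggests defining
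$$\Psi(b,m)=\sup_{t\ge0}\big[b\,t\rho(t)-m(1-\rho(t))\big],\qquad M(\sigma)=\int_{\{m>0\}}g\;\Psi\big(\alpha\sigma\beta(\nabla\eta),m\big).\tag{2}$$
This one-dimensional problem captures the optimum over all closed sets.

**Theorem 3 (Optimal Benefit, General Norm).** *Let $0<\gamma<1/(d+1)!$ and $\gamma'>1$. There is a constant $C$ such that, for all $\sigma\in(0,1]$,*
$$M(\gamma\sigma)-C\sigma^2\ \le\ G^*(\sigma)\ \le\ M(\gamma'\sigma)+C\sigma^2.\tag{3}$$
*For the $\ell_1$ norm, this holds for every $\gamma\in(0,1/2)$, in every dimension.*

**Corollary 4 (Rates).**

*(a) For the threshold rule, $M(\sigma)=\alpha\sigma\int_{\{m>0\}}g\,\beta(\nabla\eta)$.*

*(b) For the Gaussian rule, with $dS$ denoting surface measure,*
$$M(\sigma)=\frac{\alpha^2\sigma^2}{4}\ln\frac1\sigma\int_\Gamma\frac{g\,\beta(\nabla\eta)^2}{|\nabla\eta|}\,dS+O(\sigma^2).$$

*(c) For either rule, $G^*(\sigma)=O(\sigma^2)$ holds for all $P$ satisfying (A) and (B) if and only if the norm comes from an inner product.*

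For $\ell_1$ cost and the threshold rule, all limit points of $G^*(\sigma)/M(\sigma)$ therefore lie in $[\frac12,1]$, provided that $M$ is not zero. The proofs are in Appendix D.

## 6 Optimal Benefit for Euclidean Cost

For inner product norms we have $M=0$, so the term of order $\sigma^2$ decides whether recourse helps. After a linear change of variables, we may take the cost to be Euclidean. The data enter through
$$I=\int_\Gamma g\,|\nabla\eta|\,dS,\qquad \Lambda=\int_{\{m>0\}}\lambda_{\max}(H)_+,\qquad H=\operatorname{div}(g\nabla\eta)\,\mathrm{Id}+g\nabla^2\eta,\tag{4}$$
and the users through
$$\kappa=\tfrac\alpha2\,\mathbb ET^2-\operatorname{Var}T,\qquad\tau=\operatorname{ess\,inf}T .$$
Let $s(x)$ be the Euclidean distance from $x$ to $\Gamma$, with the sign of $m(x)$. The *shifted classifier* $f_\sigma$ accepts $\{s\ge\sigma\,\mathbb ET\}$, so it compensates for the average budget.

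**Theorem 5 (Optimal Benefit, Euclidean Cost).** *As $\sigma\to0$:*

*(a) The shifted classifier has benefit $G(f_\sigma)=\kappa I\sigma^2+o(\sigma^2)$.*

*(b) The optimal benefit satisfies*
$$\kappa I+\frac{\alpha\tau^2}{6}\Lambda\ \le\ \liminf\frac{G^*(\sigma)}{\sigma^2}\ \le\ \limsup\frac{G^*(\sigma)}{\sigma^2}\ \le\ \kappa I+\frac{\alpha\tau^2}{2}\Lambda .$$

*In particular, shifting is optimal up to $o(\sigma^2)$ if and only if $\tau\Lambda=0$.*

The proof is in Appendix E. Suppose that $\tau=0$ and $I>0$, and let
$$\alpha_c=\frac{2\operatorname{Var}T}{\mathbb ET^2}.$$
If $\alpha>\alpha_c$, the shifted classifier beats the Bayes risk for all small $\sigma$. If $\alpha<\alpha_c$, then for all small $\sigma$ *every* classifier does worse than the Bayes risk. The threshold depends on neither the data nor the dimension. For $\alpha=1$, it compares the standard deviation of $T$ with its mean. For example:

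- The Gaussian rule has $\alpha_c=2-\pi/2\approx0.43$.
- The exponential rule $\rho(t)=e^{-t}$ has $\alpha_c=1$.
- If a fraction $a\in(0,1)$ of the users follows the threshold rule and the rest ignore recourse, then $\alpha_c=2(1-a)$. For $a<1/2$, recourse is harmful even under full compliance.

### 6.1 Gaussian Example

Following Fokkema et al., take equally likely classes with $X_0\mid Y\sim\mathcal N(Y\mu,\Sigma)$, where $\mu\ne0$ and $d\ge2$. Use the threshold rule and $\alpha=1$. With $\theta=2\Sigma^{-1}\mu$, we have $\eta(x)=1/(1+e^{-\langle\theta,x\rangle})$ and $\nabla\eta=\eta(1-\eta)\theta$, and (A) and (B) hold.

For $\ell_1$ cost, every optimal classifier rejects with probability one. By symmetry, $\int_{\{m>0\}}g\eta(1-\eta)=\frac12\int g\eta(1-\eta)$, which lies between $R^*/4$ and $R^*/2$. So all limit points of $G^*(\sigma)/\sigma$ lie between $\beta(\theta)R^*/8$ and $\beta(\theta)R^*/2$.

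For Euclidean cost, note that $k=g\eta(1-\eta)$ is proportional to $e^{-\langle x,\Sigma^{-1}x\rangle/2}/\cosh(\langle\theta,x\rangle/2)$. Differentiating gives
$$H=-k\Big[\big(\langle\Sigma^{-1}\theta,x\rangle+\tfrac m2|\theta|^2\big)\mathrm{Id}+m\,\theta\theta^\top\Big].$$
If $\mu$ is an eigenvector of $\Sigma$, then $\Sigma^{-1}\theta$ is a positive multiple of $\theta$, and $\Lambda=0$. Otherwise $\langle\Sigma^{-1}\theta,x\rangle$ is unbounded below on $\{m>0\}$, and $\Lambda>0$. The compensating hyperplane is thus asymptotically optimal exactly when $\mu$ is an eigenvector of $\Sigma$.

### 6.2 Discussion

Let $B=\sup_x\|\nabla\eta(x)\|_*$. By (1), the benefit is at most $B$ times the users' mean effort. A benefit of order $\sigma$ therefore requires the population to spend a constant fraction of its total budget.

Monotonicity rules this out. Suppose that $A$ is closed under increasing any feature, and write $\mathbf 1=(1,\dots,1)$. A user at $x\notin A$ who can reach $A$ with budget $b$ has $x+Cb\mathbf 1\in A$. On each line parallel to $\mathbf 1$, such users lie in an interval of length $Cb$, so by (A) they have probability $O(b)$. Averaging over $b=\sigma T$ bounds both the mean effort and the benefit by $O(\sigma^2)$. After changing the signs of features, this bound applies to all linear classifiers as well.

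## 7 Conclusion

Requiring the cheapest counterfactual is a real constraint on the deploying party when the cost is Euclidean. Holes then give no first-order gain, and for budgets reaching down to zero, their first two moments and the share of compliant users decide whether recourse helps. For the $\ell_1$ cost the constraint is weak, and minimizing the risk leads to rejecting nearly everybody.

We have not determined the exact constants in Theorem 3, or in Theorem 5 when $\tau\Lambda>0$. The factor $1/(d+1)!$ comes from packing simplices and is probably far from optimal. Our results also assume that $P$ is known, and it would be interesting to see how much of the gain a classifier trained on finite data can realize.

## A Further Details for Section 2

Except in Appendix C, where $f$ and $\sigma$ are fixed, constants $C$ and $O(\cdot)$ do not depend on the classifier or on $\sigma\in(0,1]$. We use Markov's inequality in the form $t^k\rho(t)\le\mathbb ET^k$ for $k=1,2,3$. The benefit of the empty acceptance set is the limit of the benefits of single points moving to infinity, so suprema may be restricted to non-empty $A$.

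**Lemma 6.** *Let $n=\nabla\eta/|\nabla\eta|$ on $\Gamma$. For some $s_0>0$, the tube $\{|s|<s_0\}$ is parametrized bijectively by $x=y+s\,n(y)$ with $y\in\Gamma$ and $s=s(x)\in(-s_0,s_0)$. In these coordinates,*
$$g\,dx=\big(g(y)+O(|s|\psi(y))\big)\,ds\,dS(y),\qquad m=2s|\nabla\eta(y)|+O(s^2),\qquad |m|\ge\epsilon_0|s|.$$
*Moreover, $\int_\Gamma\psi\,dS<\infty$, the function $|m|$ is bounded away from zero outside the tube, and*
$$P(|m(X_0)|\le\epsilon)\le C\epsilon\quad\text{for all }\epsilon>0.\tag{5}$$

*Proof.* For $y,y'\in\Gamma$, Taylor's theorem and (B) give $|\langle n(y),y'-y\rangle|\le C|y'-y|^2$. So $y$ is the unique point of $\Gamma$ nearest to $y+s\,n(y)$ when $|s|<1/(2C)$. Conversely, every point lies on the normal through any of its nearest points. The principal curvatures of $\Gamma$ are bounded, so the Jacobian is $1+O(s)$, and the expansions follow from (A) for small $s_0$.

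Since $\psi(y+s\,n(y))$ is comparable to $\psi(y)$, integrability of $\psi$ over the tube gives integrability over $\Gamma$. If $|m(x)|\le\epsilon_0$, the gradient flow from $x$ reaches $\Gamma$ within length $|m(x)|/(2\epsilon_0)$. This bounds $|m|$ from below outside the tube. Integrating over $|s|\le\epsilon/\epsilon_0$ now gives (5) for small $\epsilon$, and hence for all $\epsilon$. ∎

## B Proofs for Section 3

Let $F(t)=\int_0^ta\rho(a)\,da=\frac12\mathbb E\min(T,t)^2$. This function is bounded and Lipschitz.

**Lemma 7.** *For any non-empty closed $A$ and any tie-breaking, $(v/u,-\nabla u)$ is a dual pair almost everywhere outside $A$. The level sets $\{u=a\}$ with $a>0$ are null. Almost everywhere on $\mathbb R^d$,*
$$\langle w,v\rangle\le u\,N(w,z)-u\langle\nabla u,z\rangle\quad\text{for all }w,z,\tag{6}$$
$$r\,u\nabla u=\sigma^2\,\nabla\big[F(u/\sigma)\big].\tag{7}$$

*Proof.* The function $u$ is $1$-Lipschitz for $\|\cdot\|$, so it is differentiable almost everywhere, with $\|\nabla u\|_*\le1$. Since $u(x+av(x))=(1-a)u(x)$ for $a\in[0,1]$, we have $\langle-\nabla u,v\rangle=u$. This proves the first claim and (6), which is trivial on $A$.

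The gradient of a Lipschitz function vanishes almost everywhere on each level set, so the positive level sets of $u$ are null. As $\rho$ has only countably many discontinuities, the chain rule gives (7) almost everywhere outside $A$. On $A$, both sides vanish almost everywhere. ∎

Call a non-empty bounded open set $U$ a *hole* if the distance to its complement is at most $1$ everywhere, and the nearest point of the complement is unique almost everywhere.

**Lemma 8.** *For every $w$ and $\epsilon>0$, there is an open simplex $S$ which is a hole and satisfies*
$$\int_Su=\frac{\operatorname{vol}S}{d+1},\qquad\int_S\langle w,v\rangle>(\beta(w)-\epsilon)\int_Su .$$

*Proof.* We use Theorems 25.5 and 25.6 of Rockafellar (1970). They state that a finite convex function on $\mathbb R^d$ is differentiable almost everywhere, that its gradient is continuous on the set where it exists, and that each subdifferential is the closed convex hull of the limits of nearby gradients.

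Let $J$ be the gradient of $\frac12\|\cdot\|_*^2$. It is positively homogeneous, and its domain $\mathcal E$ is a cone containing $0$. Let $\mathcal E_1=\{q\in\mathcal E:\|q\|_*=1\}$. For $\|q\|_*=1$, the subdifferential at $q$ consists of the vectors $\xi$ for which $(\xi,q)$ is a dual pair. Hence
$$N(w,z)=\sup_{q\in\mathcal E_1}\big[\langle w,J(q)\rangle-\langle q,z\rangle\big].$$

**Choice of Normals:** Let $h(x)$ be the supremum of $\sum_i\pi_i\langle w,J(q_i)\rangle$ over all finite convex combinations $x=\sum_i\pi_iq_i$ with $q_i\in\mathcal E_1$. The function $h$ is finite and concave on the convex hull of $\mathcal E_1$, which has $0$ in its interior. A supergradient $z$ at $0$ satisfies
$$\langle w,J(q)\rangle\le h(q)\le h(0)+\langle q,z\rangle\quad\text{for all }q\in\mathcal E_1.$$
Thus $\beta(w)\le h(0)$.

Take a combination representing $0$ with value above $\beta(w)-\epsilon$. Optimizing its weights is a linear program with $d+1$ equality constraints, so we may assume that at most $d+1$ weights are non-zero. Set $a_i=\pi_iq_i$, padding with zeros if necessary. We obtain $a_0,\dots,a_d\in\mathcal E$ with
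$$\sum_ia_i=0,\qquad\sum_i\langle w,J(a_i)\rangle>(\beta(w)-\epsilon)\sum_i\|a_i\|_* .$$
Almost every tuple with sum zero has all entries in $\mathcal E$ and $a_1,\dots,a_d$ linearly independent. By continuity of $J$ on $\mathcal E$, we can perturb to such a tuple and keep the strict inequality. Redefine $q_i=a_i/\|a_i\|_*$ and $\pi_i=\|a_i\|_*/\sum_j\|a_j\|_*$. Up to scaling, $\sum_i\pi_iq_i=0$ is then the only linear relation among the $q_i$.

**The Simplex:** Let $S=\{x:\langle q_i,x\rangle<1\text{ for all }i\}$. On $S$, we have $u(x)=\min_i(1-\langle q_i,x\rangle)$. Therefore $\{u>t\}=(1-t)S$ for $0\le t<1$, which gives $u\le1$ and the formula for $\int_Su$.

Up to a null set, $S$ splits into the sets $S_i$ on which $i$ is the unique minimizing index. On $S_i$, the nearest point is unique, $v=uJ(q_i)$ and $\nabla u=-q_i$. Because $u^2$ is Lipschitz with compact support, $\int u\nabla u=0$. This reads $\sum_i(\int_{S_i}u)\,q_i=0$, so $\int_{S_i}u=\pi_i\int_Su$. We conclude that $\int_S\langle w,v\rangle=\sum_i\pi_i\langle w,J(q_i)\rangle\int_Su$. ∎

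*Proof of Theorem 1.* **(a)** Integrate (6) over $U$, use $\int u\nabla u=0$, and minimize over $z$. This bounds the supremum by $\beta(w)$. Lemma 8 gives the reverse inequality.

**(b)** If $\|x\|^2=\langle x,Zx\rangle$ for a symmetric positive definite $Z$, the dual pairs have $q=Z\xi$, and $N(w,Z^{-1}w)=0$. Conversely, suppose that $N(e_i,z_i)=0$ for each standard basis vector $e_i$. Then every dual pair has $\xi_i=\langle q,z_i\rangle$. So $\sum_iq_i\langle q,z_i\rangle=1$ whenever $\|q\|_*=1$. Thus $\|\cdot\|_*^2$ is a quadratic form, and so is $\|\cdot\|^2$.

**(c)** Suppose that $N(w,z)=0$. The dual pairs $(e_i,e_i)$ give $z=w$. Adding the equations for the two dual pairs
$$\big(2^{-1/p}(e_i\pm e_j),\ 2^{1/p-1}(e_i\pm e_j)\big),\qquad j\ne i,$$
gives $2^{-1/p}w_i=2^{1/p-1}w_i$. For $p\ne2$, this forces $w=0$.

For $p=1$, assume by symmetry that $w_1\ge w_2\ge\dots\ge w_d\ge0$. The dual pairs $(e_1,e_1-e_2)$ and $(e_2,e_2-e_1)$ show that $2N(w,z)\ge w_1+w_2$ for all $z$. Now take $z=\frac12(w_1-w_2)e_1$. The maximum defining $N$ is attained at a vertex $\xi=\pm e_i$, with $q_i=\pm1$ accordingly. Its value is at most $w_1-z_1$ if $i=1$, and at most $w_2+z_1$ otherwise. Both bounds equal $\frac12(w_1+w_2)$. ∎

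## C Proofs for Section 4

*Proof of Theorem 2.* By (1), minimizing the risk amounts to maximizing $\int g\,\chi_f$, where
$$\chi_f=r\,\big(m+\alpha(\eta\circ\varphi-\eta)\big).$$

**(a)** Take a maximizing sequence with distance functions $u_k$. If $u_k(0)$ is unbounded, then $r_k\to0$ pointwise along a subsequence, and the empty set is optimal. Otherwise, by the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a $1$-Lipschitz function $u$. Let $A=\{u=0\}$.

Every limit point $a$ of $\varphi_k(x)$ lies in $A$ and has $\|a-x\|=u(x)$. So $u$ is the distance to $A$ and $a$ is a nearest point. By the tie-breaking rule, $\limsup_k\eta(\varphi_k(x))\le\eta(\varphi(x))$. Since $\rho$ is continuous at $0$ and the positive level sets of $u$ are null, $r_k\to r$ almost everywhere. Fatou's lemma shows that $A$ is optimal.

**(b)** Suppose that the probability is positive. Then $A$ has a Lebesgue density point at which $g$ and $\beta(\nabla\eta)$ are positive. Translate this point to the origin and let $w=\nabla\eta(0)$. The open ball of radius $u(x)\le\|x\|$ around $x$ misses $A$, so density one implies $u(x)=o(\|x\|)$ as $x\to0$.

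By Lemma 8, choose a simplex $S$ whose displacement $v_S$ satisfies $\int_S\langle w,v_S\rangle>0$. Choose $R$ with $\overline S\subseteq\{\|x\|\le R\}$. For small $h>0$, let $f_h$ accept the closed set
$$A_h=(A\cup h\overline S)\setminus hS .$$
We compare $f_h$ with $f$ on three regions. All estimates are uniform in $x$.

- Let $\|x\|\ge2Rh$. There is a point $a\in A$ within $o(h)$ of $2Rh\,x/\|x\|$. It also lies in $A_h$, and $\|x-a\|\le\|x\|-2Rh+o(h)$ is less than the distance from $x$ to $h\overline S$. The sets of nearest points in $A$ and $A_h$ therefore coincide, and $\chi_{f_h}=\chi_f$.
- Let $\|x\|<2Rh$ and $x\notin hS$. The distance to $A$ is $o(h)$. The distance to $A_h$ is no larger, because $A_h$ contains the boundary of $hS$. Both $\chi_f$ and $\chi_{f_h}$ equal $m+o(h)$.
- Let $x\in hS$. Again $\chi_f=m+o(h)$. The new displacement is $h\,v_S(x/h)$, and it is implemented with probability at least $1-\Pr(T<h/\sigma)=1-o(h)$. Hence $\chi_{f_h}=m+\alpha h\langle w,v_S(x/h)\rangle+o(h)$.

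Altogether,
$$G(f_h)-G(f)=\alpha\,g(0)\,h^{d+1}\int_S\langle w,v_S\rangle+o(h^{d+1}).$$
This is positive for small $h$, so $f$ is not optimal. The last claim of the theorem follows from Theorem 1(c). ∎

## D Proofs for Section 5

Write $\mathbb R^d=W_0\oplus W_1$, where $W_0=\{\beta=0\}$. Then $\beta$ is a norm on $W_1$. Recall that $B=\sup\|\nabla\eta\|_*$.

### D.1 Upper Bound in Theorem 3

We first construct a Lipschitz map $\zeta$ with $N(w,\zeta(w))\le\gamma'\beta(w)$ for all $w$. On $W_0$, choose minimizers for a basis and extend linearly. Each point of the unit sphere of $W_1$ has a neighborhood on which its minimizer $z$ satisfies $N(\cdot,z)\le\gamma'\beta(\cdot)$. Combine finitely many such minimizers by a smooth partition of unity, which preserves the inequality by convexity, and extend to $W_1$ by positive homogeneity. Adding the two parts gives $\zeta$.

The field $z(x)=\zeta(\nabla\eta(x))$ is bounded and Lipschitz, so $|\operatorname{div}(gz)|\le C\psi$. Fix a classifier and write $t=u/\sigma$. By (6), (7) and integration by parts,
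$$\int g\,r\langle\nabla\eta,v\rangle\le\gamma'\int g\,r\,u\,\beta(\nabla\eta)+\sigma^2\int F(t)\operatorname{div}(gz).$$
The last term is $O(\sigma^2)$. Moreover, $\eta\circ\varphi-\eta\le\langle\nabla\eta,v\rangle+Cu^2$ and $ru^2\le\sigma^2\mathbb ET^2$. With $b=\alpha\gamma'\sigma\beta(\nabla\eta)$, identity (1) gives
$$G(f)\le\int g\,\big[b\,t\rho(t)-m_+(1-\rho(t))-m_-\rho(t)\big]+C\sigma^2 .$$
On $\{m>0\}$, the bracket is at most $\Psi(b,m)$, which contributes $M(\gamma'\sigma)$. On $\{m\le0\}$, it equals
$$(bt-|m|)\rho(t)\le\mathbb E\big(\gamma'B\sigma T-|m|\big)_+ .$$
By (5) and Fubini's theorem, this contributes at most $C\sigma^2\mathbb ET^2$. ∎

### D.2 Lower Bound in Theorem 3

A *cell* is an open parallelepiped $\Pi$ together with a hole $U\subseteq\Pi$. Its mean displacement is $\bar v=(\operatorname{vol}\Pi)^{-1}\int_Uv$.

**Lemma 9.** *Let $\gamma\in(0,1)$. Suppose that for every $w$ with $\beta(w)>0$, some cell has $\langle w,\bar v\rangle>\gamma\beta(w)$. Then $G^*(\sigma)\ge M(\gamma\sigma)-C\sigma^2$.*

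*Proof.* We start from the Bayes classifier. It has $\eta\circ\varphi\ge\eta$, and a rejected user who moves satisfies $|m|\le2B\sigma T$. So (1) and (5) give $G(f_P^*)\ge-C\sigma^2$. This settles the case $\beta\equiv0$, and we assume from now on that $\beta\not\equiv0$.

**Construction:** By Theorem 1(a), every $\bar v$ is orthogonal to $W_0$. By compactness of $\{w\in W_1:\beta(w)=1\}$, there are $\epsilon>0$ and finitely many cells such that, for every $w$, one of them satisfies
$$\langle w,\bar v\rangle\ge(1+\epsilon)\gamma\beta(w).\tag{8}$$
Fix $t_0$ with $\rho(t_0)\le\frac12$. Parallelepipeds tile space, so we can choose $\ell$ with the following property. For each of these cells and each $h\in(0,t_0\sigma]$, a cube of side $\ell\sigma$ contains disjoint translates of $h\Pi$ that fill at least a fraction $1/(1+\epsilon)$ of it. Partition $\mathbb R^d$ into such cubes. Call a cube *good* if $m\ge K\sigma$ on it, for a large constant $K>2B\,\mathbb ET$.

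For $m(x)>0$, write $\Psi_x=\Psi(\alpha\gamma\sigma\beta(\nabla\eta(x)),m(x))$, so that $0\le\Psi_x\le\sigma B\,\mathbb ET$. In a good cube $\Omega$, choose $x_*\in\Omega$ and $t_*\ge0$ such that
$$V:=\alpha\gamma\sigma\beta(w)\,t_*\rho_*-m_*(1-\rho_*)\ \ge\ \max\Big\{0,\ \sup_{x\in\Omega}\Psi_x-\sigma^2\Big\},$$
where $w=\nabla\eta(x_*)$, $m_*=m(x_*)$ and $\rho_*=\rho(t_*)$. The choice of $K$ and $V\ge0$ force $t_*<t_0$. If $t_*=0$, then $V=0$ and we leave the cube unchanged. Otherwise, pack it as above with the cell from (8) at scale $h=t_*\sigma$, and reject the corresponding translates of $hU$.

The resulting acceptance set is closed, and it contains $\Gamma$ and the boundaries of all holes. Users outside the holes are therefore treated as under $f_P^*$. Users inside a hole are sent to the nearest point outside that hole.

**Gain in One Cube:** Inside a hole in $\Omega$, we have $\rho_*\le r\le1$, $|\eta\circ\varphi-\eta|\le Bt_0\sigma$ and $m\le m_*+C\sigma$, where $C$ does not depend on $K$. For $K$ large enough, it follows that
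$$\alpha r(\eta\circ\varphi-\eta)-m(1-r)\ \ge\ \alpha\rho_*\langle w,v\rangle-(1+\epsilon)m_*(1-\rho_*)-C\sigma^2 .$$
Let $\phi$ equal the right-hand side on the holes, and zero elsewhere. By (8), its mean over each translate of $h\Pi$ is at least $(1+\epsilon)V-C\sigma^2$. Its mean over $\Omega$ is thus at least $V-C\sigma^2$.

Because $V\ge0$, we have $m_*(1-\rho_*)=O(\sigma)$, and hence $\phi=O(\sigma)$. Also, $g$ differs from its mean on $\Omega$ by $O(\sigma\psi)$. Therefore
$$\int_\Omega g\,\phi\ \ge\ \int_\Omega g\,\Psi_x\,dx-C\sigma^2\int_\Omega\psi .$$
Sum this over the good cubes. The remaining points of $\{m>0\}$ have $m\le C\sigma$, so by (5) they contribute $O(\sigma^2)$ to $M(\gamma\sigma)$. ∎

It remains to supply the cells.

**General Norms:** A simplex lies in a parallelepiped of $d!$ times its volume. By Lemma 8, the hypothesis of Lemma 9 holds for every $\gamma<1/(d+1)!$.

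**The $\ell_1$ Norm:** For $d=1$ we have $\beta\equiv0$, so let $d\ge2$. For small $\epsilon>0$, let $Z=\{x:0<x_j<\epsilon^{-1/2}\text{ for all }j\ne2\}$, and set
$$\Pi=\{x\in Z:|x_1-x_2|<1\},\qquad U=\{x\in Z:|x_1-x_2|<1-\epsilon(x_1+x_2+1)\}.$$
On $Z$ we have $x_1+x_2+1>1-|x_1-x_2|$. This implies $U\subseteq\Pi$, and hence $u\le1$.

The half-spaces defining $U$ have outer normals $\pm e_j$ for $j\neq2$, together with
$$(1+\epsilon)e_1-(1-\epsilon)e_2\qquad\text{and}\qquad(1+\epsilon)e_2-(1-\epsilon)e_1.$$
Each normal has a unique coordinate of largest magnitude, so $U$ is a hole. Outside a fraction $O(\sqrt\epsilon)$ of $\Pi$, the displacement has length $1-|x_1-x_2|+O(\sqrt\epsilon)$. Its direction is $e_1$ if $x_1>x_2$, and $e_2$ if $x_2>x_1$.

Since $x_1-x_2$ is uniformly distributed on $(-1,1)$ over $\Pi$, we get $\bar v\to(e_1+e_2)/4$ as $\epsilon\to0$. Permuting coordinates and changing signs, Theorem 1(c) shows that every $\gamma<1/2$ is admissible. ∎

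### D.3 Proof of Corollary 4

**(a)** For the threshold rule, $\Psi(b,m)=b$, attained at $t=1$.

**(b)** For the Gaussian rule, the objective in (2) equals $\rho(t)[bt-m(e^{t^2/2}-1)]$, which is at most $(bt-mt^2/2)_+$. For a lower bound, take $t=b/m$ and use $\rho(t)\ge1-t^2/2$. This gives
$$\frac{b^2}{2m}-\frac{b^4}{2m^3}\le\Psi(b,m)\le\frac{b^2}{2m},\qquad 0\le\Psi(b,m)\le b.$$
Apply Lemma 6 with $b=\alpha\sigma\beta(\nabla\eta)$. The regions $\{0<s\le\sigma\}$ and $\{s\ge s_0\}$ contribute $O(\sigma^2)$ to $M(\sigma)$. So does the term $b^4/(2m^3)$ on the region in between. What is left is
$$\alpha^2\sigma^2\int_\Gamma\int_\sigma^{s_0}\Big(\frac{g(y)\,\beta(\nabla\eta(y))^2}{4s\,|\nabla\eta(y)|}+O(\psi(y))\Big)\,ds\,dS(y),$$
which has the stated form.

**(c)** For inner product norms, $M=0$ by Theorem 1(b). For any other norm, choose $\theta$ with $\beta(\theta)>0$, and take the Gaussian example with $\Sigma=\mathrm{Id}$ and $\mu=\theta/2$. The integrals in (a) and (b) are positive, so $G^*(\sigma)/\sigma^2\to\infty$ by (3). ∎

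## E Proofs for Section 6

*Proof of Theorem 5.* We analyze the two terms of (1) for an arbitrary classifier, and then prove the three bounds. Write $t=u/\sigma$, $\hat v=v/\sigma$ and $\delta=\operatorname{div}(g\nabla\eta)$.

**The Improvement Term:** For Euclidean cost, Lemma 7 gives $v=-u\nabla u$, and hence $rv=-\sigma^2\nabla[F(t)]$. Expand $\eta\circ\varphi$ to second order and integrate the linear term by parts. Since $ru^3\le\sigma^3\mathbb ET^3$,
$$G(f)=\alpha\sigma^2\int\Phi_f-L(f)+O(\sigma^3),\qquad\Phi_f=F(t)\,\delta+\tfrac12\,g\,r\,\langle\hat v,\nabla^2\eta\,\hat v\rangle,\tag{9}$$
and $|\Phi_f|\le C\psi$.

Both $t^2\rho(t)$ and $\frac12\mathbb ET^2-F(t)$ are non-negative and at most $\mathbb E[T^2\mathbb 1\{T\ge t\}]$, which is at most $C\rho(t)^{1/3}$ by Hölder's inequality. Also, $\frac12t^2\rho(t)\le F(t)\le\frac12t^2$. Hence
$$\big|\Phi_f-\tfrac12\delta\,\mathbb ET^2\big|\le C\psi\,r^{1/3},\qquad\big|\Phi_f-\tfrac12\langle\hat v,H\hat v\rangle\big|\le C\psi\,t^2(1-r).\tag{10}$$
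The outer normal of $\{m<0\}$ is $n$. So the divergence theorem, with a cutoff at infinity, gives
$$\int_{\{m<0\}}\delta=I.\tag{11}$$

**The Term $L(f)$:** Fix $y\in\Gamma$ and let $a=t(y)$. For $h>0$, the Lipschitz property of $u$ gives
$$1-r\big(y+\sigma h\,n(y)\big)\ge\Pr(T<a-h),\qquad r\big(y-\sigma h\,n(y)\big)\ge\Pr(T\ge a+h).\tag{12}$$
By Lemma 6, at the points $y\pm\sigma h\,n(y)$ of the tube,
$$g|m|\,dx=\sigma^2\big(2h\,g(y)|\nabla\eta(y)|+O(\sigma h^2\psi(y))\big)\,dh\,dS(y).\tag{13}$$
For fixed $K$, we have $\int_0^K2h\Pr(|T-a|>h)\,dh=\mathbb E\min(|T-a|,K)^2$. Let $V_K$ be the infimum of this quantity over $a$. For $\sigma<s_0/K$, it follows that $L(f)\ge\sigma^2(V_KI-C_K\sigma)$.

Now let $K\to\infty$ along a sequence for which near-minimizers $a_K$ converge in $[-\infty,\infty]$. Fatou's lemma shows that $\lim_KV_K\ge\inf_a\mathbb E(T-a)^2=\operatorname{Var}T$. Thus
$$\liminf_{\sigma\to0}\ \inf_f\ \sigma^{-2}L(f)\ \ge\ I\operatorname{Var}T.\tag{14}$$

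**Part (a):** Let $\sigma\mathbb ET<s_0$. Any $x$ can be written as $y+s(x)n(y)$, with $y$ a nearest point of $\Gamma$, and $f_\sigma$ accepts $y+\sigma\mathbb ET\,n(y)$. Since $s$ is $1$-Lipschitz, it follows that $u=(\sigma\mathbb ET-s)_+$.

Hence (12) holds with equality throughout the tube, with $a=\mathbb ET$. The error term in (13) contributes $O(\sigma^3)$, because $\mathbb ET^3<\infty$. Outside the tube, $r=1$ on the positive side, and $r\le\rho(s_0/\sigma)=O(\sigma^3)$ on the negative side. So $\sigma^{-2}L(f_\sigma)\to I\operatorname{Var}T$.

Furthermore, $r\to0$ pointwise on $\{m<0\}$, and at each point of $\{m>0\}$ we eventually have $t=0$. By (10), (11) and dominated convergence, $\int\Phi_{f_\sigma}\to\frac12I\,\mathbb ET^2$. Now (9) gives (a).

**Part (b), Upper Bound:** Take $\sigma_k\to0$ and classifiers $f_k$ such that $G(f_k)/\sigma_k^2$ tends to the limit superior. By (a) and (9), $L(f_k)=O(\sigma_k^2)$. Along a subsequence, the integrand of $L(f_k)$ therefore tends to zero almost everywhere. At almost every point, one of the following holds.

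- If $g>0$ and $m<0$, then $r_k\to0$. By (10), $\Phi_{f_k}\to\frac12\delta\,\mathbb ET^2$.
- If $g>0$ and $m>0$, then $r_k\to1$, which forces $\limsup t_k\le\tau$. By (10), $\limsup\Phi_{f_k}\le\frac12\tau^2\lambda_{\max}(H)_+$.
- If $g=0$, then also $\nabla g=0$, so $\Phi_{f_k}$, $\delta$ and $H$ all vanish.

Fatou's lemma and (11) give $\limsup\int\Phi_{f_k}\le\frac12I\,\mathbb ET^2+\frac12\tau^2\Lambda$. Together with (9) and (14), this proves the upper bound.

**Part (b), Lower Bound:** By (a), we may assume that $\tau>0$. Fix $\epsilon>0$. Since $H$ is continuous and integrable, there are finitely many disjoint closed cubes $\Omega_j\subset\{m>0\}$ and unit vectors $\omega_j$ with
$$\sum_j\int_{\Omega_j}\langle\omega_j,H\omega_j\rangle\ge\Lambda-\epsilon .$$
For small $\sigma$, these cubes lie in the interior of the acceptance set of $f_\sigma$. In the interior of each $\Omega_j$, reject everything except the hyperplanes $\langle\omega_j,x\rangle\in2\sigma\tau\mathbb Z$, and call the new classifier $f$.

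Nothing changes outside the cubes. Inside them $t\le\tau$, so $r=1$. Thus $L(f)=L(f_\sigma)$, and $\Phi_f=\frac12\langle\hat v,H\hat v\rangle$ on the cubes by (10). At distance more than $\sigma\tau$ from the boundary of $\Omega_j$, we have $\hat v=\pm t\omega_j$, where $t^2$ is a function of $\langle\omega_j,x\rangle$ with period $2\sigma\tau$ and mean $\tau^2/3$. Hence
$$\int_{\Omega_j}\Phi_f\ \longrightarrow\ \frac{\tau^2}{6}\int_{\Omega_j}\langle\omega_j,H\omega_j\rangle .$$
By (9), $\liminf G^*(\sigma)/\sigma^2\ge\kappa I+\frac16\alpha\tau^2(\Lambda-\epsilon)$. Letting $\epsilon\to0$ completes the proof. ∎
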